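# Linking Criteria for the Generic Dimension of Controllable Subspaces of Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the generic dimension $d$ of the controllable subspace of a switched linear continuous-time system with independent parameters and $n$ input-reachable states. The known criterion for structural controllability decides whether $d=n$. We show that it is the first of three exact criteria based on linkings in the multi-layer dynamic graph, and that the fourth statement in this sequence is false. In particular, one maximum flow decides whether $d\ge n-2$ and gives $d$ in that case. To treat arbitrary $d$, we introduce coherent linkings, which extend generalized cacti. They yield $(\ell/4)^{1/3}\le d\le \ell$, where $\ell$ is the maximum size of a linking from the inputs. We show that $\ell$ is computable in polynomial time. A polynomial loss is unavoidable: some systems with two subsystems have $\ell=(1-o(1))n$ and $d=O(n^{79/80})$.

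## I. Introduction

Switching among several linear subsystems can make states controllable that no single subsystem controls. For known system matrices, Sun, Ge and Lee [1] described the resulting controllable subspace. When only the zero-nonzero patterns are known, as in Lin's structural theory [2], this subspace has the same dimension $d$ for almost all parameter values. One would like to read $d$ from a graph.

For linear time-invariant (LTI) systems, Hosoe [3] did so with cacti and Poljak [4] with linkings in a dynamic graph. For switched systems, Liu, Lin and Chen [5] stated that $d=n$ exactly when all states are input-reachable and a matching condition holds. Zhang, Xia and Li [6] found a gap in the proof and proved the criterion using generalized cacti. They also obtained
$$c\le d\le \ell,$$
where $c$ is the largest number of states covered by a generalized cactus configuration, and $\ell$ is the maximum linking size in an exponentially large multi-layer dynamic graph (MDG). They left the characterization of $d$ open. Yin et al. [7] have since extended the criterion to ensembles with a common pattern, again for full controllability.

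This paper extends the criterion below full dimension. We assume that the parameters are independent and that all states are input-reachable. Let $\ell_k$ be the maximum linking size in the MDG truncated at layer $k$. Our results are the following.

1. For $k=0,1,2$, we have $d=\ell_k$ if and only if $\ell_k=\ell_{k+1}$. The case $k=0$ is the criterion of [5], [6]. The statement fails for $k=3$ (Theorem 1).
2. The maximum size $\kappa$ of a coherent linking satisfies $c\le\kappa\le d\le\ell\le4\kappa^3$ (Theorem 2). By contrast, $c$ can be logarithmic in $d$. We also obtain exact formulas for layered systems and for full block patterns with sufficiently large equal blocks.
3. No general inequality $\ell\le d^{1+o(1)}$ holds, even with two subsystems and one input (Theorem 3).

We do not obtain an exact formula for $d$ that covers every system.

Section II fixes the setting and gives two motivating examples. Section III contains the results and their proofs, and Section IV concludes.

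**Notations:** Write $[N]=\{1,\dots,N\}$. A word is a finite sequence over $[N]$, with length $|w|$, and $\varnothing$ is the empty word. The column and row spaces of a matrix $T$ are $\operatorname{span}T$ and $\operatorname{row}T$. Its submatrix with rows $S$ and columns $J$ is $T(S,J)$. The $j$th unit vector is $e_j$.

## II. Preliminaries and Motivations

### A. Controllable subspaces of switched systems

Consider
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u_{\sigma(t)}(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and a freely chosen switching signal $\sigma(t)\in[N]$. Put
$$B=[B_1,\dots,B_N],\qquad M=[B,A_1,\dots,A_N],$$
and let $m$ be the number of columns of $B$. For $w=i_1\cdots i_k$, put $A_w=A_{i_1}\cdots A_{i_k}$. By [1], the controllable subspace is the smallest subspace that contains $\operatorname{span}B$ and is invariant under every $A_i$. It is spanned by the matrix $\mathcal R$ with column blocks $A_wB$. We let $w$ range over all words, although $|w|<n$ suffices.

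The nonzero entries of $M$ are independent parameters $\theta$. A *realization* assigns them real values, possibly zero. All ranks and subspaces below are taken over $\mathbb F=\mathbb R(\theta)$, so ranks are generic ranks. Put $\mathbf\Omega=\operatorname{span}\mathcal R$ and $d=\dim\mathbf\Omega$. System (1) is *structurally controllable* if $d=n$. Substituting values for parameters cannot increase the rank of a polynomial matrix.

### B. Graph-theoretic preliminaries

The *colored union graph* $\mathcal G$ has state vertices $X$ and input vertices $U$. Each nonzero entry of $A_i$ or $B_i$ gives an edge of color $i$ from the vertex of its column to the vertex of its row. A state that no input reaches gives a zero row of $\mathcal R$, and deleting it does not change $d$. The following assumption is therefore made throughout.

**Assumption 1.** Every state vertex is reachable from an input vertex, and $n\ge1$.

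Under this assumption, a *generalized cactus configuration* [6] covering $X_s\subseteq X$ amounts to a choice of one ingoing edge for each vertex of $X_s$ such that

- the tail of each chosen edge lies in $X_s\cup U$;
- chosen edges with a common tail have different colors.

Its connected components are the generalized stems and buds of [6]. Let $c$ be the largest possible $|X_s|$.

We index the copies in the MDG of [6] by words. Its vertices are the pairs $(v,w)$ with $v\in X\cup U$. We call $v$ the *label* and $|w|$ the *layer*. For every $w$, an input edge $u\to x$ has the copy $(u,w)\to(x,w)$. A state edge $x'\to x$ of color $i$ has the copy $(x',wi)\to(x,w)$. Each copy has the corresponding entry of $M$ as its weight. We identify $(x,\varnothing)$ with $x$.

The $(x,u)$ entry of $A_wB$ is then the sum of the weights of all paths from $(u,w)$ to $x$. Likewise, the $(x,x')$ entry of $A_w$ is the path sum from $(x',w)$ to $x$.

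**Definition 1.** A *linking* is a set of vertex-disjoint MDG paths ending in $X$. Their terminal vertices form its *head set*. It is an *input linking* if all paths start at input vertices. It is a *$k$-linking* if all paths start in
$$\{(u,w):u\in U,\ |w|<k\}\cup\{(x,w):x\in X,\ |w|=k\}.\tag{2}$$
The maximum sizes of input linkings and $k$-linkings are $\ell$ and $\ell_k$, respectively.

**Lemma 1** ([8]; see also [6, Prop. 1]). In a weighted acyclic digraph, suppose that the square matrix of path sums from a vertex set $J$ to a vertex set $S$ is nonsingular. Then there are $|S|$ vertex-disjoint paths from $J$ to $S$.

Cutting off initial segments of paths, and applying Lemma 1 for the last inequality, gives
$$n=\ell_0\ge\ell_1\ge\ell_2\ge\cdots\ge\ell\ge d.\tag{3}$$
Also $\ell_1=\operatorname{rank}M$, since a $1$-linking is a matching of rows and columns of $M$.

### C. Motivations

When $N=1$, we have $c=d=\ell$ [3], [4]. Both equalities fail when $N=2$.

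**Example 1.** For each $w\in\{1,2\}^h$, take a separate path with $2h+1$ state vertices. Color its first $h$ edges according to $w$ and its other edges with color $1$. A single input of subsystem 1 feeds the first vertex of every path. Thus $n=2^h(2h+1)$.

A generalized cactus configuration can use only one input edge, so $c=2h+1$. Each row of $\mathcal R$ has exactly one nonzero entry. For the last $h+1$ vertices of all the paths, these entries lie in distinct columns. Hence $d>n/2$, while $c\le2\log_2n+1$.

To examine the upper bound, we use the second subsystem to copy selected states of the first. A related reduction from target controllability appears for temporal networks in [9].

**Lemma 2.** Let subsystem 1 be a single-input LTI system with $n^*$ input-reachable states and with values $d^*,\ell^*$ of $d,\ell$. Let $S$ be the head set of one of its input linkings, and let the rows $S$ of its controllability matrix have rank $\rho$. Attach to each vertex of $S$ an outgoing path with $K$ new vertices, whose edges have colors $2,1,\dots,1$ in this order. The resulting system has
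$$n=n^*+K|S|,\qquad d=d^*+K\rho,\qquad \ell\ge\ell^*+K|S|.$$

**Proof:** The old rows of $\mathcal R$ are supported on the words $1^j$. The rows of the $t$th new vertices are supported on the words $1^{t-1}21^j$, where they equal the old rows $S$ up to nonzero factors. These supports are disjoint, which gives $d$.

For each $t$, prefix all words in the linking onto $S$ by $1^{t-1}2$, and continue its paths to the $t$th new vertices. These $K$ linkings are disjoint from each other and from every linking of the LTI system. $\square$

For a single-input LTI pair $(A,b)$, we identify row $x$ of the controllability matrix with the series $\sum_j(A^jb)_xz^j$.

**Example 2.** Let subsystem 1 have the edges
$$u\to x_1,\quad u\to x_3,\quad u\to x_5,\quad x_1\to x_2\to x_3\to x_4,\quad x_1\to x_5\to x_6\to x_7.$$
All rows have degree at most $3$, and rows $x_1,\dots,x_4$ have degrees $0,\dots,3$. So $\ell^*\ge d^*=4$.

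Take $S=\{x_3,x_4,x_5,x_7\}$. The walks $ux_3$, $ux_1x_5$, $ux_5x_6x_7$ and $ux_1x_2x_3x_4$ give an input linking onto $S$. Up to nonzero factors, the rows $S$ are
$$f,\quad zf,\quad g,\quad z^2g,\qquad\text{where } f=a_1+a_2z^2,\quad g=a_3+a_4z.$$
The first three are independent, but $a_3f+a_4zf=a_1g+a_2z^2g$. Hence $\rho=3$. Lemma 2 with $K=1$ gives an acyclic single-input system with $N=2$, $n=11$, $d=7$ and $\ell\ge8$.

The cancellation occurs because one parameter is used in several layers. For LTI systems, this obstruction is known in output controllability [10] and in control over a bounded horizon [11]. Our aim is to determine when it cannot affect $d$, and how large its effect can be.

## III. Main Results

The first two subsections develop the algebraic and graph-theoretic tools. The last two contain the theorems.

### A. Truncated multi-layer dynamic graphs

For a matrix $T$ with $n$ rows, put $M\circ T=[B,A_1T,\dots,A_NT]$. We use the same notation with a realization or a copy of $M$ in place of $M$. Define
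$$T_0=I_n,\qquad T_{k+1}=M\circ T_k.$$
Then $T_k$ is the matrix of path sums from the set (2) to $X$. By Lemma 1, $\operatorname{rank}T_k\le\ell_k$.

Linkings follow the same recursion. Let $L$ be a linking with head set $S$, each of whose paths has at least one edge. Let $M_L$ be the $0/1$ realization that marks the last edges of $L$. Take the paths through $X\times\{i\}$, and delete their last edges and the first letter of every word. This gives a linking $L_i$ with some head set $S_i$. We call this the *splitting* of $L$. Since the last edges have distinct tails, the following holds for every $T$.

> **(S)** The rows $S$ of $M_L\circ T$ consist of distinct unit vectors in the first column block and, for each $i$, the rows $S_i$ of $T$ placed in the block of $A_i$.

Conversely, last edges with distinct heads and distinct tails can be combined with any linkings onto the corresponding sets $S_i$. Words with different first letters give disjoint parts of the MDG, so the result is a linking.

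Our first proposition shows that the uncontrollable part is nilpotent. For $N=1$ this is classical [12]. The idea of treating a parameter as a feedback gain comes from the LTI theory [13].

**Proposition 1.** We have $\operatorname{span}T_n=\mathbf\Omega$. If $\operatorname{rank}T_k=\operatorname{rank}T_{k+1}$, then $\operatorname{span}T_k=\mathbf\Omega$.

**Proof:** By the recursion, the spaces $\operatorname{span}T_k$ decrease, contain $\mathbf\Omega$, and stay constant once two consecutive ones agree. It suffices to show that every product of $n$ of the matrices $A_i$ induces the zero map on $\mathbf Q=\mathbb F^n/\mathbf\Omega$.

Fix a parameter $t$, and let $\mathbb F'$ be the field generated over $\mathbb R$ by the other parameters. We first find matrices $A_1',\dots,A_N'$ over $\mathbb F'$ that induce the same maps on $\mathbf Q$ as $A_1,\dots,A_N$. If $t$ occurs in $B$, no change is needed.

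Otherwise $A_i=A_i^0+te_je_h^{\top}$ for some $i,j,h$, with $A_i^0$ over $\mathbb F'$. By Assumption 1, there are a word $v$ and a column $b$ of $B$ with $(A_vb)_h\ne0$. Choose $v$ as short as possible. Then $(A_{v'}b)_h=0$ for every proper suffix $v'$ of $v$, so $A_vb$ does not involve $t$. Thus $\xi=A_vb/(A_vb)_h$ lies in $\mathbf\Omega$ and has entries in $\mathbb F'$. Put
$$A_i'=A_i-(A_i\xi)e_h^{\top}=A_i^0-(A_i^0\xi)e_h^{\top},$$
and leave the other matrices unchanged. Since $A_i\xi\in\mathbf\Omega$, the matrix $A_i'$ preserves $\mathbf\Omega$ and induces the same map on $\mathbf Q$ as $A_i$.

For a nonempty word $w$, let $\chi(s)$ be the characteristic polynomial of $A_w$ on $\mathbf Q$. It divides $\det(sI-A_w')\in\mathbb F'[s]$, so its coefficients are algebraic over $\mathbb F'$. They also lie in $\mathbb F'(t)$, and hence in $\mathbb F'$. As $t$ was arbitrary, $\chi\in\mathbb R[s]$.

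Being monic, $\chi$ divides $\det(sI-A_w)$ in $\mathbb R[\theta][s]$. Setting $\theta=0$ shows that $\chi$ divides $s^n$. So every nonempty product $A_w$ is nilpotent on $\mathbf Q$. Levitzki's theorem states that a multiplicative semigroup of nilpotent matrices over a field is strictly triangular in a common basis [14]. Hence all products of length $n$ vanish on $\mathbf Q$. $\square$

Next, two layers are too few for cancellation.

**Proposition 2.** For $k\le2$, the head set of any $k$-linking indexes independent rows of $T_k$.

**Proof:** The case $k=0$ is trivial. For $k=1$, specialize $M$ to $M_L$.

Let $L$ be a $2$-linking with head set $S$ and initial vertices $J$. Write $T_2=M\hat M$ with $\hat M=\operatorname{diag}(I_m,M,\dots,M)$. The Cauchy–Binet formula gives
$$\det T_2(S,J)=\sum_I\det M(S,I)\det\hat M(I,J).\tag{4}$$
Assign the multidegree $e_\gamma$ to every parameter in column $\gamma$ of $M$. Then $\det M(S,I)$ is homogeneous of multidegree $\sum_{\gamma\in I}e_\gamma$. Each column of $\hat M$ is homogeneous, so the multidegree of $\det\hat M(I,J)$ depends only on $J$. Distinct nonzero terms of (4) therefore have distinct multidegrees and cannot cancel.

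Let $I$ consist of the tails of the last edges of $L$. These edges give a perfect matching in $M(S,I)$, so its determinant is nonzero. The matrix $\hat M(I,J)$ is block diagonal. Its blocks are an identity matrix and square submatrices of $M$ in which the $L_i$ give perfect matchings. This term of (4) is thus nonzero. $\square$

The full row set allows one more layer, because the parameters of the outermost factor can be chosen separately from the others. The proof differentiates a kernel vector, a standard device in the study of generic ranks.

**Proposition 3.** For every $k\ge0$ and every realization $M'$ of $M$,
$$\operatorname{rank}(M'\circ T_k)\le\operatorname{rank}T_{k+1}.$$
Here the parameters inside $T_k$ are not specialized.

**Proof:** Let $\mathbf Y_k$ be the left kernel of $T_k$. These spaces increase with $k$, and $\mathbf Y_0=0$. The left kernel of $\operatorname{diag}(I_m,T_k,\dots,T_k)$ is $\mathbf Z_k=\{0\}\times\mathbf Y_k^N$. Hence $\mathbf Y_{k+1}=\{y:yM\in\mathbf Z_k\}$ and
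$$\operatorname{rank}(M'\circ T_k)=\dim(\operatorname{row}M'+\mathbf Z_k)-\dim\mathbf Z_k.\tag{5}$$
Equation (5) also holds with $M$ in place of $M'$.

Let $X_k\subseteq X$ be the union of the supports of the vectors in $\mathbf Y_k$. Let $\mathbb F_k$ be the field generated over $\mathbb R$ by the parameters in rows $X_k$ of $M$. For $k\ge1$,
$$\mathbf Y_k=\{y:\operatorname{supp}y\subseteq X_k,\ yM\in\mathbf Z_{k-1}\}.$$
By induction, $\mathbf Y_k$ and $\mathbf Z_k$ have bases with entries in $\mathbb F_k$.

Let $t$ be a parameter in position $(j,\gamma)$ of $M$, with $j\in X_k$. Choose the least $h$ with $j\in X_h$, and choose $y\in\mathbf Y_h$ with $y_j\ne0$. The derivative $\partial_t$ vanishes on $\mathbb F_{h-1}$, so it maps $\mathbf Z_{h-1}$ into itself. Differentiating $yM\in\mathbf Z_{h-1}$ gives
$$(\partial_ty)M+y_je_\gamma^{\top}\in\mathbf Z_{h-1}\subseteq\mathbf Z_k.$$
Thus $e_\gamma^{\top}\in\operatorname{row}M+\mathbf Z_k$.

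Let $\mathbf E$ be the span of all these unit vectors. It contains rows $X_k$ of both $M$ and $M'$. Denote the remaining rows by $M_0$ and $M_0'$. Then
$$\begin{aligned}\operatorname{row}M+\mathbf Z_k&=\operatorname{row}M_0+\mathbf E+\mathbf Z_k,\\ \operatorname{row}M'+\mathbf Z_k&\subseteq\operatorname{row}M_0'+\mathbf E+\mathbf Z_k.\end{aligned}$$
The space $\mathbf E+\mathbf Z_k$ has a basis that involves no parameter of $M_0$. Specializing $M_0$ to $M_0'$ leaves that basis fixed and cannot increase the dimension of the sum. The claim follows from (5). $\square$

Although the MDG is exponentially large, only a small part of it is needed to compute $\ell$. The proof uses independent weights in each layer, as is done for temporal networks in [15].

**Proposition 4.** There is an input linking of size $\ell$ within layers $0,\dots,n-1$. It can be found by $n$ maximum-flow computations on networks with $O(n^2(m+Nn))$ vertices.

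**Proof:** Let $M^{(0)},M^{(1)},\dots$ be copies of $M$ with disjoint sets of new parameters, and adjoin these parameters to $\mathbb F$. Let $W_{-1}$ have no columns, and put $W_k=M^{(k)}\circ W_{k-1}$. The columns of $W_k$ correspond to the input vertices in layers at most $k$. Its entries are path sums for layer-dependent weights.

A square submatrix $W_k(S,J)$ is nonsingular if and only if there is a linking $L$ from $J$ onto $S$. Lemma 1 gives one direction. For the other, specialize $M^{(k)}$ to $M_L$. By (S), the submatrix becomes block diagonal up to permutation. It has an identity block and one submatrix of $W_{k-1}$ for each $L_i$, and these are nonsingular by induction.

Suppose that $J_{k-1}$ is a column basis of $W_{k-1}$, starting with $J_{-1}=\emptyset$. Then $\operatorname{span}W_k$ is spanned by the columns $(u,\varnothing)$ with $u\in U$ and the columns $(u,iw)$ with $i\in[N]$ and $(u,w)\in J_{k-1}$. There are at most $m+Nn$ of them. Paths from these vertices visit only prefixes of their words. For $k<n$, a flow computation with unit vertex capacities on a network of the stated size therefore finds a maximum linking from them. Its initial vertices form a column basis $J_k$.

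Finally, let $\mathcal H_k$ be the family of head sets of input linkings within layers $0,\dots,k$. These are the independent row sets of $W_k$. By splitting and its converse, $\mathcal H_k$ determines $\mathcal H_{k+1}$ through a rule that does not depend on $k$.

The columns of $W_{k+1}$ in layers at most $k$ form a copy of $W_k$ with renamed parameters. So if $W_k$ and $W_{k+1}$ have equal rank, these columns span all the others. Then $\mathcal H_{k+1}=\mathcal H_k$, and all later families agree as well. Since all ranks lie between $1$ and $n$, we get $\operatorname{rank}W_{n-1}=\ell$. $\square$

### B. Coherent linkings

A generalized cactus configuration assigns one ingoing edge to each covered state. We relax this by allowing different edges in different branches of the MDG. From now on, a path in a linking may also extend backward forever.

**Definition 2.** A linking is *coherent* if

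- each path starts at an input vertex or extends backward forever;
- whenever state vertices $(x,w)$ and $(x,w')$ lie on the linking and $w'$ is a prefix of $w$, they are entered by copies of the same colored edge.

Let $\kappa$ be the maximum size of a coherent linking.

**Proposition 5.** The following statements hold.

1. The head set of a coherent linking indexes independent rows of $\mathcal R$.
2. The set covered by a generalized cactus configuration is the head set of a coherent linking.

**Proof:** (1) For a spanning subgraph $H$ of $\mathcal G$, obtain $T_k(H)$ by setting the parameters outside $H$ to zero. We do not require $H$ to satisfy Assumption 1. We show by induction on $k$ that if a coherent linking $L$ uses only edges of $H$, then its head set $S$ indexes independent rows of $T_k(H)$. This is clear for $k=0$.

For $k\ge1$, delete from $H$ every edge entering a vertex of $S$, except for the last edges of $L$. Call the result $H'$. The empty word is a prefix of every word, so coherence implies that $L$ uses only edges of $H'$. Each $L_i$ is coherent and also uses only edges of $H'$. By induction, the rows $S_i$ of $T_{k-1}(H')$ are independent.

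The rows $S$ of $T_k(H')$ are nonzero multiples of those of $M_L\circ T_{k-1}(H')$. They are independent by (S). Since $T_k(H')$ is a specialization of $T_k(H)$, the induction is complete. Now take $H=\mathcal G$ and $k=n$, and apply Proposition 1.

(2) From each covered vertex, follow the chosen edges backward in the MDG. Both conditions of Definition 2 hold. A vertex $(x,wi)$ has at most one successor along chosen edges, because at most one chosen edge of color $i$ leaves $x$. The same is true of an input vertex, since all its edges have one color. Two paths that meet therefore have the same head, so the paths are disjoint. $\square$

Let $\lambda$ be the largest number of state vertices on a simple path of $\mathcal G$. The next result extracts a coherent linking from an arbitrary input linking.

**Proposition 6.** We have $\ell\le(\lambda^2-\lambda+1)\kappa$.

**Proof:** Choose an inclusion-maximal family of vertex-disjoint cycles in $\mathcal G$, counting self-loops as cycles. Let $C$ be their vertex set. Then $\mathcal G-C$ is acyclic.

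Take an input linking of size $\ell$. Follow each path backward from its head to the first vertex with label in $C$, if there is one. Call this vertex its *entry*. Replace the remainder of the path by running backward around the corresponding cycle forever.

The *retained part* is the portion between the entry and the head, or the whole path if there is no entry. Its labels form a simple path in $\mathcal G$, so it lies in layers $0,\dots,\lambda-1$. The retained parts are pairwise disjoint.

For distinct modified paths $p,p'$, draw an arc from $p$ to $p'$ in either of these cases:

- (i) $p$ contains $(x,w)$ with $x\in X\setminus C$, and $p'$ contains $(x,w')$ for a proper prefix $w'$ of $w$;
- (ii) the entry of $p$ lies on $p'$.

A vertex of $p$ in layer $t$ causes at most $t$ arcs of type (i), since each $(x,w')$ lies on at most one retained part. Now suppose that the entry of $p$ is in layer $t$ and lies on $p'$. The entry of $p'$ is reached from it by $j$ forward steps along the cycle, for some $1\le j\le t$. The value of $j$ determines $p'$, so there are at most $t$ such arcs. Every path thus has outdegree at most
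$$0+1+\cdots+(\lambda-1)=\lambda(\lambda-1)/2.$$

The underlying undirected graph has average degree at most $\lambda(\lambda-1)$. By Turán's bound, which the minimum-degree greedy algorithm attains, it has an independent set of size at least $\ell/(\lambda(\lambda-1)+1)$.

The paths in this set are disjoint. Indeed, a common vertex would have its label in $C$. From there, both paths would run forward together until one of them reached its entry, producing an arc of type (ii).

They are also coherent. A label in $C$ is always entered by its cycle edge. Any other state label occurs at most once on each path, and (i) excludes occurrences on different paths where one word is a proper prefix of the other. $\square$

A long path makes this estimate weak, but it also provides a large cactus.

**Lemma 3.** We have $\lambda\le2c$.

**Proof:** Let $p=(x_1,\dots,x_\lambda)$ be a simple path, and let $p'$ be a simple path from an input to $x_1$. Suppose that $p'$ meets $p$ at the positions $h_1,\dots,h_r=1$, in this order.

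Following $p'$ to $x_{h_1}$ and then following $p$ gives a path from an input that covers the positions $[h_1,\lambda]$. Whenever $h_{t+1}<h_t$, the segment of $p'$ from $x_{h_t}$ to $x_{h_{t+1}}$ closes a cycle with $p$ that covers $[h_{t+1},h_t]$. These intervals together cover $\{1,\dots,\lambda\}$. Disjoint intervals give vertex-disjoint subgraphs.

Take a minimal subcover and order its intervals by left endpoint. The odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. One of these two classes covers at least $\lambda/2$ positions. The corresponding subgraphs form a generalized cactus configuration. $\square$

### C. Criteria for the generic dimension

**Theorem 1.** Under Assumption 1, for each $k\in\{0,1,2\}$ the following conditions are equivalent:

- (a) $\ell_{k+1}=\ell_k$;
- (b) the MDG has an input linking of size $\ell_k$;
- (c) $d=\ell_k$.

When they hold, $\mathbf\Omega=\operatorname{span}T_k$. For $k=3$, conditions (a) and (b) together do not imply (c), even for an acyclic single-input system with $N=2$.

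**Proof:** (c)$\Rightarrow$(b)$\Rightarrow$(a) follows from (3).

(a)$\Rightarrow$(c): Lemma 1 and Proposition 2 give $\operatorname{rank}T_j=\ell_j$ for $j\le2$. Let $L$ be a maximum $3$-linking. Each $L_i$ is a $2$-linking, so the rows $S_i$ of $T_2$ are independent. By (S) and Proposition 3,
$$\ell_3\le\operatorname{rank}(M_L\circ T_2)\le\operatorname{rank}T_3\le\ell_3.$$
Thus $\operatorname{rank}T_j=\ell_j$ for all $j\le3$. Condition (a) now says that $T_k$ and $T_{k+1}$ have equal rank. Proposition 1 gives $\mathbf\Omega=\operatorname{span}T_k$, and hence (c).

For the last assertion, take Example 2, where $n=11$, $d=7$ and $\ell\ge8$. Since $d<\ell$, the equivalence just proved forces $11=\ell_0>\ell_1>\ell_2>\ell_3$. By (3), $\ell_3=\ell_4=\ell=8>d$. $\square$

**Corollary 1.** Under Assumption 1, for $r\in\{0,1,2\}$,
$$d\ge n-r\iff\ell_{r+1}\ge n-r,$$
and in that case $d=\ell_{r+1}$. The equivalence fails for $r=3$, even with $\ell$ in place of $\ell_4$.

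**Proof:** The forward implication follows from (3). Conversely, if $\ell_{r+1}\ge n-r$, then two consecutive numbers among $\ell_0,\dots,\ell_{r+1}$ agree. Theorem 1 and (3) give $d=\ell_{r+1}$. Example 2 has $\ell=n-3$ and $d=n-4$. $\square$

**Remark 1.** For $k=0$, condition (a) reads $\operatorname{rank}[B,A_1,\dots,A_N]=n$, and condition (c) is structural controllability. Theorem 1 therefore contains the criterion of [5], [6], and its proof does not use that criterion. Each of $\ell_1,\ell_2,\ell_3$ is obtained from one maximum flow on a network with $O((n+m)N^3)$ vertices. For $k=1,2$, the theorem places no bound on $n-d$.

The next theorem applies whether or not these tests succeed.

**Theorem 2.** Under Assumption 1,
$$c\le\kappa\le d\le\ell\le(\lambda^2-\lambda+1)\kappa\le4\kappa^3.$$
The number $\ell$, and a coherent linking of size at least $(\ell/4)^{1/3}$, can be found in deterministic polynomial time.

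**Proof:** The first two inequalities follow from Proposition 5. The next two are (3) and Proposition 6. The last follows from $1\le\lambda\le2c\le2\kappa$.

For the algorithm, find a maximum input linking by Proposition 4 and apply the construction of Proposition 6. An infinite path is stored as its retained part together with a cycle. Let $\lambda'$ be the largest number of state vertices in a retained part. The same count shows that the resulting coherent linking has size $\kappa_1\ge\ell/\lambda'^2$.

Next apply the construction of Lemma 3 to the labels of a retained part with $\lambda'$ state vertices. By Proposition 5(2), this gives a coherent linking of size $\kappa_2\ge\lambda'/2$. Since $\kappa_1\kappa_2^2\ge\ell/4$, the larger of the two linkings has the required size. $\square$

In Example 1, each state has only one ingoing edge, so every input linking is coherent. Thus $\kappa=d>n/2$ there, although $c$ is logarithmic in $n$. Coherent linkings also give two further exact formulas.

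**Corollary 2.** Let Assumption 1 hold.

1. Suppose that $\mathcal G$ is *layered*, meaning that for each state $x$ all walks from inputs to $x$ have the same length. Then $d=\ell$.
2. Let $\mathcal G$ be arbitrary and $q\ge n$. Replace each nonzero entry of $M$ by a $q\times q$ block of independent parameters, and each zero by a zero block. The controllable subspace of the resulting system has generic dimension $q\ell$, where $\ell$ refers to $\mathcal G$.

**Proof:** (1) Partition $X$ by walk length. Rows of $\mathcal R$ from different classes have disjoint supports. In a maximum input linking, consider the paths whose heads lie in one class. A given state label occurs on them in only one layer, so they form a coherent linking. Apply Proposition 5(1) to each class and add the ranks.

(2) Index the copies of a vertex $v$ as $v^{(t)}$ with $t\in\mathbb Z_q$. Keep only the state edges $x'^{(t+1)}\to x^{(t)}$ and the input edges $u^{(t)}\to x^{(t)}$. This subgraph satisfies Assumption 1. The rows with index $t$ are supported on the columns $(u^{(t+|w|)},w)$, so different indices give disjoint supports.

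For each $t$, lift the linking of Proposition 4 by $(v,w)\mapsto(v^{(t+|w|)},w)$. Since $|w|<n\le q$, each lifted label occurs in only one layer. The lift is therefore coherent, and the dimension is at least $q\ell$.

By Menger's theorem, some $\ell$ vertices meet every path from an input to $X$ within the first $qn$ layers of the original MDG. Their $q\ell$ copies have the same property for the block system. Lemma 1 gives the upper bound. $\square$

### D. A polynomial gap for the linking bound

Theorem 2 relates $d$ and $\ell$ only up to a power. We now show that some power is necessary. The construction uses ternary digit sets, in the spirit of Behrend [16], and Gilbert's greedy codes [17].

**Theorem 3.** For every integer $h\ge1$, there is an acyclic single-input system with $N=2$ that satisfies Assumption 1 and has
$$n\ge2^h,\qquad\ell\ge(1-2^{-h})n,\qquad d\le5n^{79/80}.$$

**Proof:** We first construct sets of integers, then use them as delays in an LTI system, and finally apply Lemma 2. Put $q=2^h$ and $P=3^{25h}$.

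*Step 1.* Write each integer in $[0,P)$ with $25h$ ternary digits. Let $\Lambda$ consist of those with exactly $5h$ digits equal to $1$. Let $\Delta$ consist of those with at most $4h$ such digits. The number of integers with exactly $j$ ones is $s_j=\binom{25h}{j}2^{25h-j}$. For $1\le j\le5h$,
$$\frac{s_{j-1}}{s_j}=\frac{2j}{25h-j+1}<\frac12.$$
Hence $|\Delta|\le2|\Lambda|/q$.

A binary Hamming ball of length $5h$ and radius $h$ has at most
$$4^h\sum_j\binom{5h}{j}4^{-j}=4^h(5/4)^{5h}<2^{4h}$$
points. Greedy selection thus gives $q$ binary words of length $5h$ with pairwise distance at least $h$.

Partition $\Lambda$ into groups $\Lambda_1,\dots,\Lambda_\nu$ of size $q$, so that all members of a group have their ones in the same positions. This is possible because $q$ divides $2^{20h}$. For group $j$, write the $q$ binary words into those positions and put zeros elsewhere. Read in base $3$, they form a set $\Gamma_j$ of $q$ integers. Then
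$$\beta+\alpha'-\alpha\in\Delta\quad\text{for all }\beta\in\Lambda_j\text{ and distinct }\alpha,\alpha'\in\Gamma_j.\tag{6}$$
Indeed, no carries occur, and at least $h$ ones of $\beta$ change to $0$ or $2$.

*Step 2.* Take $2\nu+1$ disjoint directed paths with $P$ vertices each:
$$(v_t)_{0\le t<P},\qquad(y_{j,t})_{0\le t<P},\qquad(x_{j,t})_{0\le t<P}\qquad(j\in[\nu]).$$
Add the input edge $u\to v_0$. Add $v_\alpha\to y_{j,0}$ for each $\alpha\in\Gamma_j$, and $y_{j,\beta}\to x_{j,0}$ for each $\beta\in\Lambda_j$. This defines an acyclic LTI system with $n^*=(2\nu+1)P$ input-reachable states. Put
$$S=\{x_{j,P-1-\alpha}:j\in[\nu],\ \alpha\in\Gamma_j\},\qquad|S|=|\Lambda|.$$

For suitable coefficients $a_{j,\alpha'},b_{j,\beta}\in\mathbb F$, the row of $x_{j,P-1-\alpha}$ is a scalar multiple of
$$z^{P+1}\sum_{\beta\in\Lambda_j}\sum_{\alpha'\in\Gamma_j}b_{j,\beta}\,a_{j,\alpha'}\,z^{\beta+\alpha'-\alpha}.$$
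The terms with $\alpha'=\alpha$ sum to a multiple of $z^{P+1}\sum_\beta b_{j,\beta}z^\beta$, a polynomial that depends only on $j$. By (6), all other terms lie in the span of the monomials $z^{P+1+\delta}$ with $\delta\in\Delta$. The rows $S$ therefore have rank
$$\rho\le\nu+|\Delta|\le3|S|/q.$$

Nevertheless, $S$ is the head set of an input linking. For each $j$, pair $\Gamma_j$ bijectively with $\Lambda_j$. For a pair $(\alpha,\beta)$, take the walk from $u$ to $x_{j,P-1-\alpha}$ that uses the edges $v_\alpha\to y_{j,0}$ and $y_{j,\beta}\to x_{j,0}$. Its MDG path starts in layer $P+1+\beta$. It meets the labels $v_t$, $y_{j,t}$ and $x_{j,t}$, when it meets them at all, in the respective layers
$$P+1+\beta-t,\qquad P+\beta-\alpha-t,\qquad P-1-\alpha-t.$$

The numbers $\beta$ are distinct over all pairs, and the numbers $\alpha$ are distinct within a group. The differences $\beta-\alpha$ are also distinct within a group. Otherwise $\beta'=\beta+\alpha'-\alpha$ would lie in $\Lambda\cap\Delta=\emptyset$. So the paths are disjoint.

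*Step 3.* Apply Lemma 2 with $K=\lceil qn^*/|S|\rceil$. Then $n\ge qn^*\ge q$, and
$$\ell\ge n-n^*\ge(1-1/q)n,\qquad d\le n^*+3K|S|/q\le4n/q.$$
Since $\nu\le P/q$ and $3^5<2^8$, we also have
$$n\le n^*+qn^*+|S|\le3qn^*\le9P^2\le9q^{80}.$$
Hence $d\le4\cdot9^{1/80}n^{79/80}\le5n^{79/80}$. $\square$

**Remark 2.** The LTI system in Step 2 has at most $3q^{79}$ states and satisfies $|S|/\rho\ge q/3$. Taking the states in $S$ as outputs shows that the linking bound for output controllability [10] can also be too large by a polynomial factor.

## IV. Conclusions

For switched systems with independent parameters and input-reachable states, we have extended the structural controllability criterion to exact tests for the generic dimension. The test $\ell_k=\ell_{k+1}$ determines $d$ for $k\le2$ and can fail for $k=3$. Beyond these cases, coherent linkings show that $d$ is polynomially related to the efficiently computable number $\ell$. No such relation holds for the generalized cactus bound.

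An exact graph-theoretic formula for all systems remains open. So does the infimum of the exponents $\tau$ for which $\ell=O(d^\tau)$ holds in general. Theorems 2 and 3 place it between $80/79$ and $3$.

## References

[1] Z. Sun, S. S. Ge, T. H. Lee, Controllability and reachability criteria for switched linear systems, *Automatica* 38 (2002).

[2] C. T. Lin, Structural controllability, *IEEE Trans. Autom. Control* 19 (1974).

[3] S. Hosoe, Determination of generic dimensions of controllable subspaces and its application, *IEEE Trans. Autom. Control* 25 (1980).

[4] S. Poljak, On the generic dimension of controllable subspaces, *IEEE Trans. Autom. Control* 35 (1990).

[5] X. Liu, H. Lin, B. M. Chen, Structural controllability of switched linear systems, *Automatica* 49 (2013).

[6] Y. Zhang, Y. Xia, A. Li, Generalized cactus and structural controllability of switched linear continuous-time systems, arXiv:2309.10753 (2023).

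[7] H. Yin, Y. Li, O. Du, B. Sinopoli, X. Chen, Switched linear ensemble systems and structural controllability, arXiv:2512.06561 (2025).

[8] B. Lindström, On the vector representations of induced matroids, *Bull. London Math. Soc.* 5 (1973).

[9] Y. Zhang, Y. Xia, L. Wang, On the reachability and controllability of temporal continuous-time linear networks: A generic analysis, arXiv preprint (2023).

[10] K. Murota, S. Poljak, Note on a graph-theoretic criterion for structural output controllability, *IEEE Trans. Autom. Control* 35 (1990).

[11] S. Poljak, On the gap between the structural controllability of time-varying and time-invariant systems, *IEEE Trans. Autom. Control* 37 (1992).

[12] S. Hosoe, K. Matsumoto, On the irreducibility condition in the structural controllability theorem, *IEEE Trans. Autom. Control* 24 (1979).

[13] J. P. Corfmat, A. S. Morse, Structurally controllable and structurally canonical systems, *IEEE Trans. Autom. Control* 21 (1976).

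[14] H. Radjavi, P. Rosenthal, *Simultaneous Triangularization*, Springer, 2000.

[15] M. Pósfai, P. Hövel, Structural controllability of temporal networks, *New J. Phys.* 16 (2014).

[16] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Natl. Acad. Sci. USA* 32 (1946).

[17] E. N. Gilbert, A comparison of signalling alphabets, *Bell Syst. Tech. J.* 31 (1952).
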